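\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\eE{\mathbb E}
\def\kb{{\bar k}}
\newcommand{\av}[1]{\langle #1\rangle_g}
\allowdisplaybreaks

\begin{document}
\title{Two-Way State-Dependent Fading Gaussian Channels with Common Reconstruction: The Exact Region for Non-Adaptive Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals exchange messages over multi-antenna fading Gaussian links that are corrupted by a common Gaussian state. Each has a non-causal, partial observation of the state, and the two must end with the same estimate of it. The fading takes finitely many values and is known to both in advance. For non-adaptive encoders, we determine the complete tradeoff between the two rates and the error covariance of the common estimate. The state and the observations may be any jointly Gaussian vectors, provided that the pair of observations has a nonsingular covariance. One Gaussian dirty-paper codeword per terminal is optimal. If the part of the state unknown to both terminals does not correlate the two links, we also determine the tradeoff when the estimates need only be close. If the state does not enter the links, both results hold for adaptive encoders too. The converse rests on a covariance inequality, proved by averaging over a family of auxiliary observations, each of which makes the two terminals conditionally independent.
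\end{abstract}

\section{Introduction}
A transmitter that knows the state of its channel in advance can code against it~\cite{gp,costa}, and it can also help the receiver to estimate it~\cite{sutivong}. Steinberg~\cite{steinberg} added the common reconstruction (CR) constraint, under which both ends must hold the same estimate. Ramachandran studied fading Gaussian channels without this constraint in~\cite{ram22} and with it in~\cite{ram26}, and the latter paper names multi-user fading channels as a direction for further work. In~\cite{ram26}, and in the broadcast model of~\cite{ram18}, a single encoder knows the whole state. It can therefore choose the common estimate by itself.

Agreement between terminals that each know only a part of the source has been studied over noiseless links. For finite alphabets, interactive source coding has characterizations with one auxiliary variable per message~\cite{kaspi,ma,yassaee}. Rezagah and Erkip~\cite{rezagah} added reconstruction constraints. For linear functions of two scalar Gaussian sources, they state a region attained by two simultaneous messages. Adikari and Draper gave inner and outer bounds for agreeing on the sum of binary sources~\cite{ad22}, and later considered general functions~\cite{ad24}. Lapidoth, Mal\"ar and Wigger~\cite{lmw} solved one-way source coding with approximate agreement. On the channel side, two-way dirty-paper coding without estimation is treated in~\cite{twdpc}, and~\cite{bts} gives bounds for one-way estimation when the transmitter observes the state in noise.

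This paper treats the case in which partly informed terminals must agree on a state that also corrupts the links between them. Each input then carries a message, describes an observation, and reinforces or cancels a part of the interference. It is not evident that Gaussian codes do this best. When a third party is to recover a linear function of two Gaussian observations, lattice codes can outperform Gaussian quantization and binning~\cite{kp}.

Our principal result is the complete rate--distortion region of this two-way channel for non-adaptive encoders and finite-state fading known in advance (Theorem~\ref{thm:cr} in Sect.~\ref{sec:sys}). Gaussian codes are optimal in all dimensions, whatever the signs and directions of the correlations. Theorem~\ref{thm:app} treats approximate agreement when the effective noises of the two links are independent.

The coding scheme is Gel'fand--Pinsker coding with state information at both ends~\cite{gp,cc}, so the contribution lies in the converse. The device of an auxiliary observation that creates conditional independence goes back to Ozarow~\cite{ozarow} and is central to~\cite{wtv}. Wang, Chen and Wu~\cite{wcw} combined it with bounds from linear estimation. We use a continuum of such observations, and integrate the resulting inequalities with the I-MMSE identity~\cite{gsv}.

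\emph{Notations:} Logarithms are natural. Terminals are indexed by $k\in\{1,2\}$, and $\kb=3-k$. We write $A^n=(A_1,\dots,A_n)$, and $\preceq$ is the positive semidefinite order. The second moment of a random vector $\xi$ is the matrix $\eE[\xi\xi^\top]$.

\section{Channel Model and Key Results}\label{sec:sys}
The triples $(S_i,T_{1,i},T_{2,i})$ are i.i.d., zero-mean and jointly Gaussian. The vector $S$ is the state, and $T_k\in\mathbb R^{d_k}$ is the observation of terminal $k$, where $d_k\ge1$. An uninformed terminal is modelled by an observation independent of everything else. We assume that $T=(T_1,T_2)$ has a nonsingular covariance. Link $k$ carries the input $X_k\in\mathbb R^{q_k}$ from terminal $k$ to terminal $\kb$, and one use of it is
\begin{equation}
Y_k=G_kX_k+H_kS+Z_k, \label{eq:model}
\end{equation}
where $Z_k$ is standard Gaussian. The matrices $G_1,G_2,H_1,H_2$ are functions of a fading state $G$, which takes finitely many values, each with positive probability. The sequences $G^n$, $Z_1^n$, $Z_2^n$ are i.i.d. These three sequences, the pair $(S^n,T^n)$, and the uniform messages $M_1$, $M_2$ are mutually independent.

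\begin{defn}
In an $(n,R_1,R_2,\epsilon)$ code, $M_k$ takes at least $e^{n(R_k-\epsilon)}$ values. Terminal $k$ sends a function $X_k^n$ of $(M_k,T_k^n,G^n)$ with $\eE\|X_k^n\|^2\le n\mathrm P_k$, where $\mathrm P_k>0$. From $(M_k,T_k^n,G^n,Y_\kb^n)$ it decodes $M_\kb$ with error probability at most $\epsilon$, and it forms an estimate $\hat S_k^n$. Put $e_{k,i}=S_i-\hat S_{k,i}$ and $e_i=(e_{1,i},e_{2,i})$.

The region $\mathcal C_{\rm CR}$ consists of the triples $(R_1,R_2,D)$, with $R_k\ge0$, for which every $\epsilon>0$ admits such a code with
\[
\mathbb P(\hat S_1^n\ne\hat S_2^n)\le\epsilon,\qquad
\frac1n\sum_{i}\eE[e_{k,i}e_{k,i}^\top]\preceq D+\epsilon I\quad(k=1,2).
\]
The region $\mathcal C_{\rm app}$ of triples $(R_1,R_2,\Delta)$ is defined in the same way, with these conditions replaced by $\frac1n\sum_i\eE[e_ie_i^\top]\preceq\Delta+\epsilon I$.
\end{defn}

The matrix $\Delta$ controls both distortions and also the mean squared disagreement, since $\hat S_1-\hat S_2=e_2-e_1$. The encoders are non-adaptive, as in Shannon's restricted two-way channel~\cite{shannon}. An encoder is called \emph{adaptive} if $X_{k,i}$ may also depend on $Y_\kb^{i-1}$.

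Define $\Lambda_1,\Lambda_2,C$ and, for a pair $J=(J_1,J_2)$ of symmetric matrices, $\Lambda(J)$ by
\[
\Cov(T)^{-1}=\begin{pmatrix}\Lambda_1&-C\\-C^\top&\Lambda_2\end{pmatrix},\qquad
\Lambda(J)=\begin{pmatrix}J_1&-C\\-C^\top&J_2\end{pmatrix}.
\]
Thus $\Cov(T_k|T_\kb)=\Lambda_k^{-1}$. Write $S=\Theta T+S_0$, where $\Theta T=\Theta_1T_1+\Theta_2T_2$ and $S_0$ is independent of $T$ with covariance $\Sigma_0$. Put
\[
\Omega_k=I+H_k\Sigma_0H_k^\top,\qquad \bar G_k=\Omega_k^{-1/2}G_k,\qquad \bar H_k=\Omega_k^{-1/2}H_k\Theta_k .
\]
At terminal $\kb$, the output $Y_k$ is equivalent to
\begin{equation}
\bar Y_k=\Omega_k^{-1/2}(Y_k-H_k\Theta_\kb T_\kb)=\bar G_kX_k+\bar H_kT_k+N_k . \label{eq:white}
\end{equation}
Given $G$, each effective noise $N_k=\Omega_k^{-1/2}(H_kS_0+Z_k)$ is standard Gaussian, but $N_1$ and $N_2$ may be correlated.

A \emph{Gaussian scheme} is a choice of matrices $A_k,B_k,F_k$, depending on $G$, such that
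\begin{equation}
U_k=A_kT_k+V_k,\qquad X_k=F_kT_k+B_kV_k \label{eq:scheme}
\end{equation}
satisfy $\eE\|X_k\|^2\le\mathrm P_k$. Here the $V_k\in\mathbb R^{q_k+d_k}$ are standard Gaussian and independent of each other and of all else. Write $U=(U_1,U_2)$, $a_k=\bar H_k+\bar G_kF_k$, $b_k=\bar G_kB_k$ and $\ell_k=a_k-b_kA_k$. The rates and the distortion of the scheme are
\begin{align}
r_k&=\frac12\,\eE\log\frac{\det\Lambda_k\;\det(I+a_k\Lambda_k^{-1}a_k^\top+b_kb_k^\top)}{\det(\Lambda_k+A_k^\top A_k+\ell_k^\top\ell_k)},\label{eq:r}\\
D_*&=\Sigma_0+\Theta\,\eE\big[\Lambda(\Lambda_1+A_1^\top A_1,\ \Lambda_2+A_2^\top A_2)^{-1}\big]\Theta^\top .\label{eq:D}
\end{align}

\begin{theorem}\label{thm:cr}
A triple $(R_1,R_2,D)$ lies in $\mathcal C_{\rm CR}$ if and only if some Gaussian scheme has $0\le R_k\le r_k$ for $k=1,2$ and $D_*\preceq D$.
\end{theorem}

\begin{theorem}\label{thm:app}
Suppose that $H_1\Sigma_0H_2^\top=0$ in every fading state. A triple $(R_1,R_2,\Delta)$ lies in $\mathcal C_{\rm app}$ if and only if some Gaussian scheme has $0\le R_k\le r_k$ for $k=1,2$ and admits estimates $\hat S_k$, linear in $(U,T_k,Y_\kb)$ given $G$, such that the second moment of $(S-\hat S_1,S-\hat S_2)$ is at most $\Delta$.
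\end{theorem}

The hypothesis of Theorem~\ref{thm:app} says that $N_1$ and $N_2$ are independent. It holds if the two observations together determine the state, or if the state enters only one link. Neither theorem needs a convex hull.

\begin{corollary}\label{cor:ad}
If $H_1=H_2=0$, Theorems~\ref{thm:cr} and~\ref{thm:app} remain true for adaptive encoders.
\end{corollary}

\begin{proof}
Section~\ref{sec:ach} proves the direct parts of these three statements, and Section~\ref{sec:conv} proves the converses.
\end{proof}

\begin{corollary}\label{cor:sc}
If $S,T_k,X_k,Y_k$ are scalars, $\mathcal C_{\rm CR}$ is the set of triples that satisfy
\begin{align*}
0\le R_k&\le\frac12\,\eE\log\frac{\Lambda_k(1+\bar G_k^2\beta_k^2)+(\bar H_k+\bar G_kf_k)^2}
{v_k^{-1}+\Big[\big(|\bar H_k+\bar G_kf_k|-|\bar G_k|\beta_k\sqrt{v_k^{-1}-\Lambda_k}\,\big)^+\Big]^2},\\
D&\ge\Sigma_0+\eE\,\frac{\Theta_1^2v_1+\Theta_2^2v_2+2\Theta_1\Theta_2Cv_1v_2}{1-C^2v_1v_2}
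\end{align*}
for some functions $f_k\in\mathbb R$, $\beta_k\ge0$, $v_k\in(0,1/\Lambda_k]$ of $G$ with $\eE[f_k^2\Var(T_k)+\beta_k^2]\le\mathrm P_k$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:cr}, put $f_k=F_k$, $\beta_k=\|B_k\|$ and $v_k^{-1}=\Lambda_k+\|A_k\|^2$. The angle between $A_k$ and $B_k^\top$ affects only $\ell_k$, and we choose it to minimize $|\ell_k|$.
\end{proof}

The channel of~\cite{ram26}, with the fading known in advance, is the case in which $T_1=S$, terminal 2 is uninformed, $H_1=1$ and $G_2=H_2=0$. Note that the distortion $v_1$ may vary with the fading state.

\section{Achievability proof of Theorems~\ref{thm:cr} and~\ref{thm:app}}\label{sec:ach}
Fix a Gaussian scheme with $0\le R_k\le r_k$. Given $G$, observing $U_k$ adds $A_k^\top A_k$ to the $k$th diagonal block of the inverse covariance of $T$. Hence $D_*=\eE\Cov(S|U,G)$. For Theorem~\ref{thm:cr} we use the estimates $\hat S_1=\hat S_2=\eE[S|U,G]$, and for Theorem~\ref{thm:app} the given linear estimates. Since $\bar Y_k=a_kT_k+b_kV_k+N_k=\ell_kT_k+b_kU_k+N_k$, we have
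\begin{align}
r_k&=I(U_k,T_k;Y_k|T_\kb,G)-I(T_k;U_k,Y_k|T_\kb,G)\notag\\
&=h(U_k|T_k,G)-h(U_k|Y_k,T_\kb,G).\label{eq:rinfo}
\end{align}

We first make the rate and power constraints strict. Costa's choice
\[
F_k=0,\qquad B_k=\big(\sqrt{\mathrm P_k/(2q_k)}\,I\ \ \ 0\big),\qquad A_k=b_k^\top(I+b_kb_k^\top)^{-1}a_k
\]
uses half the power and has rate $\frac12\eE\log\det(I+b_kb_k^\top)$. This is positive unless $G_k\equiv0$. Append to $G$ a shared coin that, with probability $\delta$, selects this choice and the estimate $0$. The new scheme has power below $\mathrm P_k$ and rate above $(1-\delta)R_k$, and its error matrix changes by $O(\delta)$. If $G_k\equiv0$, then $r_k\ge0$ forces $A_k=0$ and $R_k=0$. In that case terminal $k$ sends $0$, and $U_k=V_k$ is drawn from shared randomness.

We use the conditional Poisson matching lemma of Li and Anantharam in the following form.

\begin{lemma}[\cite{la}]\label{lem:pml}
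Let $(\mathsf A,\mathsf U,\mathsf B)$ have a given joint law. Suppose that $P_{\mathsf U|\mathsf A}$ has density $p(u|a)$, and let $q(u|b)$ be any conditional density with respect to the same $\sigma$-finite measure. There is shared randomness, independent of $\mathsf A$, with which an encoder that sees $\mathsf A$ can select $\mathsf U\sim P_{\mathsf U|\mathsf A}$ so that the following holds. If $\mathsf B$ is drawn from $P_{\mathsf B|\mathsf A,\mathsf U}$, a decoder that sees $\mathsf B$ and the shared randomness recovers $\mathsf U$ with error probability at most $\eE\min\{1,p(\mathsf U|\mathsf A)/q(\mathsf U|\mathsf B)\}$.
\end{lemma}

Let $M_k$ take $\lceil e^{n(1-\delta)R_k}\rceil$ values. Apply the lemma on each link, with independent shared randomness, to
\[
\mathsf A=(M_k,T_k^n,G^n),\qquad\mathsf U=(U_k^n,M_k),\qquad\mathsf B=(Y_k^n,T_\kb^n,G^n).
\]
The input is $X_k=F_kT_k+B_k(U_k-A_kT_k)$, and $q$ is the conditional density of $\mathsf U$ given $\mathsf B$. Then
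\[
\frac pq=\lceil e^{n(1-\delta)R_k}\rceil\prod_{i=1}^n\frac{p(U_{k,i}|T_{k,i},G_i)}{p(U_{k,i}|Y_{k,i},T_{\kb,i},G_i)},
\]
where $G_i$ is the fading state at time $i$. This ratio tends to zero in probability, by \eqref{eq:rinfo} and the law of large numbers. So both terminals learn both messages and $U^n$ with probability tending to one. The sequences $(S,T,G,U,X_1,X_2,Y_1,Y_2)^n$ have exactly the i.i.d.\ law of the scheme.

Each terminal applies its estimator letter by letter, using the decoded sequence. It outputs $0$ instead if the result has squared norm above $nc$, where $c>\max_k\eE\|\hat S_k\|^2$. The outputs equal the ideal estimates with probability tending to one. By the clipping and uniform integrability, the empirical error matrix converges in $L^1$ to that of the scheme, and so do the empirical powers. The sum of these $L^1$ deviations and the error probabilities tends to zero. We fix a value of the shared randomness for which this sum is no larger than its mean, and obtain deterministic codes. Letting $\delta\to0$ completes the proof. \hfill$\square$

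\section{Converse proof of Theorems~\ref{thm:cr} and~\ref{thm:app}}\label{sec:conv}
For a sequence of random matrices, put $\av{\mathsf X}=\frac1n\sum_i\eE[\mathsf X_i|G_i=g]$. Matrices built from such averages depend on $g$, and we usually suppress this. Two elementary facts are used repeatedly.
\begin{itemize}
\item[(F1)] For $K,\Lambda\succ0$ and any matrix $E$, we have $E\Lambda^{-1}E^\top\preceq K$ if and only if $E^\top K^{-1}E\preceq\Lambda$. Both say that $\|K^{-1/2}E\Lambda^{-1/2}\|\le1$.
\item[(F2)] Let $\xi$ have second moment at most $K\succ0$, and let $N$ have second moment $I$, with $\eE[\xi N^\top]=0$. The estimate of $\xi$ from $\Psi\xi+N$ with gain $K\Psi^\top(I+\Psi K\Psi^\top)^{-1}$ has an error whose second moment is at most $(K^{-1}+\Psi^\top\Psi)^{-1}$. The same holds with $\av{\cdot}$ in place of $\eE$.
\end{itemize}

\subsection{A covariance inequality}
For a pair of matrices $L=(L_1,L_2)$, let $E_L$ be the matrix of the map $(t_1,t_2)\mapsto(t_1,L_1t_1,t_2,L_2t_2)$.

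\begin{lemma}\label{lem:main}
Let $W$ be a random variable that determines $G^n$. Suppose that its conditional law given $(T_1^n,T_2^n)=(t_1,t_2)$ has a density of the form $\alpha_1(w,t_1)\alpha_2(w,t_2)$ with respect to a fixed $\sigma$-finite measure, and that $I_k=\frac1nI(T_k^n;W|T_\kb^n)$ is finite for $k=1,2$. Let $\xi_{k,i}=(T_{k,i},\zeta_{k,i})$, where the vector $\zeta_{k,i}$ is a square-integrable function of $(W,T_k^n)$, and let $\xi_i=(\xi_{1,i},\xi_{2,i})$. Then there are pairs $J$ and $L$, depending on $g$, such that $\Lambda(J)\succ0$ and
\begin{align}
E_L\Lambda(J)^{-1}E_L^\top&\preceq\av{\Cov(\xi|W)}\quad\text{for every }g,\label{eq:l1}\\
\varrho_k(J):=\frac12\,\eE\log\frac{\det J_k}{\det\Lambda_k}&\le I_k\quad\text{for }k=1,2.\label{eq:l2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and put $K=\av{\Cov(\xi|W)}+\delta I$.

\emph{Step 1: choice of $J$.} Let $\mathcal J$ be the set of families $(J(g))_g$ such that, for each $g$, some $L$ satisfies
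\begin{equation}
E_L^\top K^{-1}E_L\preceq\Lambda(J).\label{eq:feas}
\end{equation}
This set is nonempty and is preserved when a $J_k$ is increased. It is convex, since the left side of \eqref{eq:feas} is matrix convex in $L$. Condition \eqref{eq:feas} implies
\begin{equation}
\Lambda(J)\succeq I/\|K\|,\qquad J_k\succeq(I+L_k^\top L_k)/\|K\|.\label{eq:cpt}
\end{equation}
So upper bounds on $\varrho_1$ and $\varrho_2$ confine $(J,L)$ to a compact set. Let $(J,L)$ minimize $\max_k(\varrho_k(J)-I_k)$, and call the minimum $\gamma$. After increasing one $J_k$ if necessary, we have $\varrho_k(J)-I_k=\gamma$ for both $k$. We shall show that $\gamma\le0$.

As $J'$ ranges over $\mathcal J$, the vector $\big(\eE\tr J_k^{-1}(J'_k-J_k)\big)_{k=1,2}$ ranges over a convex subset of $\mathbb R^2$. This subset misses the open negative quadrant, because otherwise a small step from $J$ towards $J'$ would lower both $\varrho_1$ and $\varrho_2$. By separation there are $\lambda_1,\lambda_2\ge0$, not both zero, with
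\begin{equation}
\sum_k\lambda_k\,\eE\tr J_k^{-1}(J_k'-J_k)\ge0\qquad\text{for all }J'\in\mathcal J.\label{eq:kkt}
\end{equation}

\emph{Step 2: observations that separate the terminals.} Fix $\tau>0$, put $\tau_1=\tau$ and $\tau_2=1/\tau$, and let
\[
\Gamma=\begin{pmatrix}\tau_1J_1&C\\C^\top&\tau_2J_2\end{pmatrix}.
\]
This matrix is positive definite, since it is obtained from $\Lambda(J)$ by multiplying on both sides by $\diag(\tau^{1/2}I,-\tau^{-1/2}I)$. Let $O_i=\Gamma T_i+\Gamma^{1/2}\omega_i$, where $\Gamma$ is evaluated at $G_i$ and the $\omega_i$ are fresh standard Gaussian vectors. The conditional density of $T^n$ given $(W,O^n)$ is proportional to
\begin{equation}
\prod_{k=1}^2\Big[\alpha_k(W,t_k)\prod_{i=1}^n\exp\Big(-\tfrac12t_{k,i}^\top(\Lambda_k+\tau_kJ_k)t_{k,i}+O_{k,i}^\top t_{k,i}\Big)\Big],\label{eq:post}
\end{equation}
because the off-diagonal blocks of $\Gamma$ and $\Cov(T)^{-1}$ cancel. Thus $\xi_1^n$ and $\xi_2^n$ are conditionally independent, and $\mathsf M=\av{\Cov(\xi|W,O^n)}$ is block diagonal with one block per terminal. Let $\Pi$ be the matrix with $\Pi\xi=T$, so that $\Pi E_L=I$. Applying (F2) to $\xi_i-\eE[\xi_i|W]$ gives
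\begin{equation}
\mathsf M\preceq K_\tau:=(K^{-1}+\Pi^\top\Gamma\Pi)^{-1}.\label{eq:M}
\end{equation}

For $\sigma\ge0$, let $O'_{k,i}(\sigma)=\sqrt\sigma J_k^{1/2}T_{k,i}+\omega'_{k,i}$ with fresh standard Gaussian noise, and define
\[
m_k(\sigma)=\frac1n\sum_i\eE\tr\big[J_k\Cov\big(T_{k,i}\,\big|\,W,T_\kb^n,O_k'(\sigma)^n\big)\big].
\]
The conditional density of $T_k^n$ given $(W,T_\kb^n,O'_k(\tau_k)^n)$ is the $k$th factor of \eqref{eq:post}, with $O_k$ replaced by another vector. For $k=1$ that vector is $CT_2+\sqrt{\tau_1}J_1^{1/2}O_1'(\tau_1)$, and for $k=2$ it is $C^\top T_1+\sqrt{\tau_2}J_2^{1/2}O_2'(\tau_2)$. In both cases it has the same law as $O_k$, jointly with $(W,T^n)$. Therefore the $T_k$-block $\mathsf M_k$ of $\mathsf M$ satisfies
\begin{equation}
\eE\tr(J_k\mathsf M_k)=m_k(\tau_k).\label{eq:mk}
\end{equation}

\emph{Step 3: an inequality for each $\tau$.} We have $\Lambda(J)+\Gamma=\diag((1+\tau_1)J_1,(1+\tau_2)J_2)$. So the matrix
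\[
\mathsf M^0=E_L(\Lambda(J)+\Gamma)^{-1}E_L^\top
\]
is also block diagonal, with $T_k$-block $\mathsf M_k^0=J_k^{-1}/(1+\tau_k)$. By \eqref{eq:feas} and (F1), $\mathsf M^0\preceq K_\tau$.

For $0\le s<1$, let $\mathsf M^s=(1-s)\mathsf M^0+s\mathsf M$. It is block diagonal, it satisfies $0\preceq\mathsf M^s\preceq K_\tau$ by \eqref{eq:M}, and its $T_k$-blocks $\mathsf M^s_k$ are positive definite. Let $L_k^s$ be the regression matrix of $\zeta_k$ on $T_k$ under the covariance $\mathsf M^s$. Discarding the residual covariance within each block gives
\[
E_{L^s}\diag(\mathsf M^s_1,\mathsf M^s_2)E_{L^s}^\top\preceq\mathsf M^s\preceq K_\tau .
\]
By (F1),
\[
E_{L^s}^\top K^{-1}E_{L^s}\preceq\diag(\mathsf M^s_1,\mathsf M^s_2)^{-1}-\Gamma=\Lambda(J^s),\qquad J_k^s:=(\mathsf M_k^s)^{-1}-\tau_kJ_k .
\]
Thus $J^s$ is a curve in $\mathcal J$ that starts at $J$. Its derivative at $s=0$ is $(1+\tau_k)^2J_k(\mathsf M_k^0-\mathsf M_k)J_k$. Insert $J'=J^s$ in \eqref{eq:kkt}, divide by $s$, and let $s\downarrow0$. With $\varphi_k(\sigma)=d_k/(1+\sigma)-m_k(\sigma)$ and \eqref{eq:mk}, the result is $\sum_k\lambda_k(1+\tau_k)^2\varphi_k(\tau_k)\ge0$. Equivalently,
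\[
\lambda_1\varphi_1(\tau)+\lambda_2\,\tau^{-2}\varphi_2(1/\tau)\ge0\qquad\text{for every }\tau>0.
\]
The factor $\tau^{-2}$ is the Jacobian of $\tau\mapsto1/\tau$. Integrating over $[1/c,c]$, for $c>1$, therefore gives
\begin{equation}
\sum_k\lambda_k\int_{1/c}^c\varphi_k(\sigma)\,d\sigma\ge0.\label{eq:int}
\end{equation}

\emph{Step 4: from estimation error to information.} The I-MMSE identity~\cite{gsv} states that, for a square-integrable vector $\mathsf X$ and independent standard Gaussian noise $\omega$,
\[
I(\mathsf X;\sqrt c\,\mathsf X+\omega)=\frac12\int_0^c\eE\big\|\mathsf X-\eE[\mathsf X|\sqrt\sigma\,\mathsf X+\omega]\big\|^2d\sigma .
\]
Let $m_k^0(\sigma)=\eE\tr[J_k(\Lambda_k+\sigma J_k)^{-1}]$. This is $m_k(\sigma)$ with $G^n$ in place of $W$, so $m_k^0\ge m_k$. By data processing and the conditional form of the identity,
\begin{align*}
nI_k&\ge I(O_k'(c)^n;W|T_\kb^n,G^n)\\
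&=I(T_k^n;O'_k(c)^n|T_\kb^n,G^n)-I(T_k^n;O'_k(c)^n|T_\kb^n,W)
\ \ge\ \frac n2\int_{1/c}^c(m_k^0-m_k)\,d\sigma .
\end{align*}
Together with \eqref{eq:int}, this gives
\[
\sum_k\lambda_kI_k\ge\frac12\sum_k\lambda_k\int_{1/c}^c\Big(m_k^0(\sigma)-\frac{d_k}{1+\sigma}\Big)d\sigma .
\]
The integrand is the derivative of $\eE\log\det\big((\Lambda_k+\sigma J_k)/(1+\sigma)\big)$. As $c\to\infty$, the right side therefore tends to $\sum_k\lambda_k\varrho_k(J)$. Hence $\gamma\le0$, which is \eqref{eq:l2}.

By \eqref{eq:feas} and (F1), inequality \eqref{eq:l1} holds with $\delta I$ added on the right. By \eqref{eq:l2} and \eqref{eq:cpt}, a subsequence of $(J,L)$ converges as $\delta\to0$, and the limit has $\Lambda(J)\succ0$. This limit satisfies \eqref{eq:l1} and \eqref{eq:l2}.
\end{proof}

\subsection{Converse for Theorem~\ref{thm:app}}\label{sec:app}
Fix an $(n,R_1,R_2,\epsilon)$ code whose joint error matrix is at most $\Delta+\epsilon I$. We construct a Gaussian scheme that performs at least as well, up to terms $o(1)$ that vanish with $\epsilon$ uniformly in $n$. By hypothesis, $N=(N_1,N_2)$ is standard Gaussian, and $N^n$ is independent of $(M_1,M_2,T^n,G^n)$.

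\emph{Step 1: application of Lemma~\ref{lem:main}.} Put
\[
\Phi_k=\av{\hat S_kN_\kb^\top},\qquad \hat S_k'=\hat S_k-\Phi_k\bar Y_\kb,\qquad\xi_k=(T_k,X_k,\hat S_k'),\qquad\Sigma=\av{\xi\xi^\top}.
\]
The vectors $T_k$ and $X_k$ are independent of $N$, and $\hat S_k'$ is independent of $N_k$. The choice of $\Phi_k$ gives $\av{\hat S'_kN_\kb^\top}=0$. Hence $\av{\xi N^\top}=0$. Given $G^n$, the vector $S_{0,i}$ is a linear function of $N_i$ plus a zero-mean term independent of $(M_1,M_2,T^n,N^n)$. So $\av{\xi S_0^\top}=0$ as well.

Let $W=(M_1,M_2,G^n,\bar Y_1^n,\bar Y_2^n)$. By \eqref{eq:white} and the independence of $N_1$ and $N_2$, its conditional density has the product form required in Lemma~\ref{lem:main}. Also, $\xi_k^n$ is a function of $(W,T_k^n)$. Since $\bar Y_\kb^n$ is a function of $(M_\kb,T_\kb^n,G^n)$ plus independent noise,
\[
nI_k=I(T_k^n;\bar Y_k^n|M_1,M_2,T_\kb^n,G^n).
\]
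Fano's inequality gives $n(R_k-o(1))\le I(M_k;\bar Y_k^n|M_\kb,T_\kb^n,G^n)$. Adding the two relations,
\begin{equation}
n(R_k+I_k-o(1))\le h(\bar Y_k^n|T_\kb^n,G^n)-h(N_k^n).\label{eq:fano}
\end{equation}
In particular $I_k$ is finite. Let $J$ and $L$ be given by the lemma. Split $L_k$ into the blocks $L_k^x$ and $L_k^s$ that correspond to $X_k$ and $\hat S_k'$, and set
\[
\ell_k=\bar H_k+\bar G_kL_k^x,\qquad J_k'=J_k-\ell_k^\top\ell_k .
\]

Write \eqref{eq:white} as $(\bar Y_1,\bar Y_2)=\Psi\xi+N$, so that $\Psi E_L=\diag(\ell_1,\ell_2)$. Since $W$ contains these outputs, \eqref{eq:l1} and (F2) give
\[
E_L\Lambda(J)^{-1}E_L^\top\preceq\big((\Sigma+\delta I)^{-1}+\Psi^\top\Psi\big)^{-1}\qquad\text{for all }\delta>0.
\]
By (F1), $E_L^\top(\Sigma+\delta I)^{-1}E_L\preceq\Lambda(J')$, and so $\Lambda(J')\succ0$. Using (F1) again and letting $\delta\to0$, we obtain
\begin{equation}
E_L\Lambda(J')^{-1}E_L^\top\preceq\Sigma.\label{eq:dom}
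\end{equation}

\emph{Step 2: the Gaussian scheme.} Put $F_k=\av{X_kT_k^\top}\Cov(T_k)^{-1}$ and $X_k^\perp=X_k-F_kT_k$, and let $Q_k=\av{X_k^\perp X_k^{\perp\top}}$. Under $\av\cdot$, the vector $X_k^\perp$ is uncorrelated with $T_k$. It is also uncorrelated with $T_\kb$, because $X_k^n$ is a function of $(M_k,T_k^n,G^n)$ and $\eE[T_{\kb,i}|M_k,T_k^n,G^n]$ is a fixed linear function of $T_{k,i}$. So the linear image $(T_k-\eE[T_k|T_\kb],\,X_k^\perp)$ of $\xi$ has second moment $\diag(\Lambda_k^{-1},Q_k)$.

Let $\tilde T\sim\mathcal N(0,\Lambda(J')^{-1})$, and apply the same linear map to $E_L\tilde T$. By \eqref{eq:dom}, the covariance of the image is at most $\diag(\Lambda_k^{-1},Q_k)$. Conditioning on $\tilde T_\kb$ can only reduce it, and $\Cov(\tilde T_k|\tilde T_\kb)=(J_k')^{-1}$. Hence
\[
\begin{pmatrix}I\\L_k^x-F_k\end{pmatrix}(J_k')^{-1}\begin{pmatrix}I\\L_k^x-F_k\end{pmatrix}^{\!\top}\preceq\begin{pmatrix}\Lambda_k^{-1}&0\\0&Q_k\end{pmatrix}.
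\]
By (F1), for all $\delta>0$,
\[
J_k'\succeq\Lambda_k+(F_k-L_k^x)^\top(Q_k+\delta I)^{-1}(F_k-L_k^x).
\]
So the columns of $F_k-L_k^x$ lie in the range of $Q_k$. With $Q_k^+$ the pseudoinverse, $A_k'=(Q_k^+)^{1/2}(F_k-L_k^x)$ satisfies $J_k'\succeq\Lambda_k+A_k'^\top A_k'$. Define
\[
A_k=\begin{pmatrix}A_k'\\(J_k'-\Lambda_k-A_k'^\top A_k')^{1/2}\end{pmatrix},\qquad B_k=\big(Q_k^{1/2}\ \ \ 0\big).
\]
The scheme $(A_k,B_k,F_k)$ uses the same powers as the code. It has $\Lambda_k+A_k^\top A_k=J_k'$ and $F_k-B_kA_k=L_k^x$. Thus the matrix $\ell_k$ of Step~1 is the one in \eqref{eq:r}, and the denominator in \eqref{eq:r} is $\det J_k$.

\emph{Step 3: the rates.} Under $\av\cdot$, the second moment of $\bar Y_k-a_k\eE[T_k|T_\kb]$ is $I+a_k\Lambda_k^{-1}a_k^\top+b_kb_k^\top$. The Gaussian entropy bound and the concavity of $\log\det$ turn \eqref{eq:fano} into
\[
R_k+I_k\le\tfrac12\eE\log\det(I+a_k\Lambda_k^{-1}a_k^\top+b_kb_k^\top)+o(1).
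\]
With \eqref{eq:l2}, this is $R_k\le r_k+o(1)$.

\emph{Step 4: the errors.} For the code,
\begin{equation}
e_k=\big[\Theta T-\hat S_k'-\Phi_k(\bar H_\kb T_\kb+\bar G_\kb X_\kb)\big]+\big[S_0-\Phi_kN_\kb\big].\label{eq:err}
\end{equation}
The first bracket is linear in $\xi$. By Step~1 it is uncorrelated with the second bracket of both $e_1$ and $e_2$.

In the Gaussian scheme, let $\hat T=\eE[T|U,G]$ and $\tilde T=T-\hat T$. Given $G$, the covariance of $\tilde T$ is $\Lambda(J')^{-1}$, and $\bar Y_k-\eE[\bar Y_k|U,G]=\ell_k\tilde T_k+N_k$. Use the estimates
\[
\hat S_k=\Theta\hat T+L_k^s\tilde T_k+\Phi_k\big(\bar Y_\kb-\eE[\bar Y_\kb|U,G]\big),
\]
which are linear in $(U,T_k,Y_\kb)$. Their errors are given by \eqref{eq:err} with $E_L\tilde T$ in place of $\xi$. By \eqref{eq:dom}, their joint error matrix is at most that of the code.

\emph{Step 5: the limit $\epsilon\to0$.} The matrices $F_k$ and $B_k$ stay bounded because of the power constraint. The matrices $A_k$ then stay bounded because $r_k\ge-o(1)$. In every Gaussian scheme,
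\begin{equation}
\Cov(T,U,Y_1,Y_2\,|\,G=g)\succ0,\label{eq:pd}
\end{equation}
since $\Cov(T)\succ0$ and $U$ and $(Y_1,Y_2)$ successively add fresh white noise. By continuity, \eqref{eq:pd} holds uniformly over bounded parameters. The estimates have bounded second moments, so their coefficients stay bounded too. A subsequential limit is the required scheme. \hfill$\square$

\subsection{Converse for Theorem~\ref{thm:cr}}\label{sec:cr}
Now $N_1$ and $N_2$ may be correlated. We show that a common estimate cannot exploit this correlation, and then appeal to Theorem~\ref{thm:app}.

Take a code as in the definition of $\mathcal C_{\rm CR}$, and replace $\hat S_k^n$ by $0$ whenever $\|\hat S_k^n\|^2>n\epsilon^{-1/2}$. This event has probability $O(\epsilon^{1/2})$ by Markov's inequality. By the Cauchy--Schwarz inequality, the error matrices increase by at most $O(\epsilon^{1/4})I$. Estimates that were equal remain equal, so
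\begin{equation}
\tfrac1n\eE\|\hat S_1^n-\hat S_2^n\|^2\le4\sqrt\epsilon.\label{eq:close}
\end{equation}

Let $\Upsilon=(M_1,M_2,T^n,G^n)$. Given $\Upsilon$, the estimate $\hat S_k^n$ is a function of $N_\kb^n$. The covariance of $(N_1,N_2)$ is nonsingular in each fading state, so $\rho=\max_g\|\eE[N_1N_2^\top|G=g]\|<1$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation~\cite{gebelein,wits}. Hence, given $\Upsilon$, square-integrable functions $f(N_2^n)$ and $f'(N_1^n)$ satisfy
\[
\eE(f-f')^2\ge\Var f+\Var f'-2\rho\sqrt{\Var f\,\Var f'}\ge(1-\rho^2)\Var f .
\]
Apply this to each coordinate in \eqref{eq:close}, and put $\bar S^n=\eE[\hat S_1^n|\Upsilon]$. With the triangle inequality, we get
\begin{equation}
\tfrac1n\eE\|\hat S_k^n-\bar S^n\|^2=o(1),\qquad k=1,2.\label{eq:bar}
\end{equation}
Since $S_0^n$ is independent of $\Upsilon$, it follows that
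\begin{equation}
\frac1n\sum_i\eE\big[(\Theta T_i-\bar S_i)(\Theta T_i-\bar S_i)^\top\big]\preceq D-\Sigma_0+o(1)I.\label{eq:bar2}
\end{equation}

Consider the auxiliary channel \eqref{eq:model} with state $\Theta T$ and matrices $\Omega_k^{-1/2}G_k$ and $\Omega_k^{-1/2}H_k$. It satisfies the hypothesis of Theorem~\ref{thm:app}. It has the same $\bar G_k$ and $\bar H_k$ as the original channel, and therefore the same functions $r_k$. Run the code on it, with each receiver multiplying its output by $\Omega_k^{1/2}$. For each $k$ separately, the law of $(\Upsilon,Y_k^n)$ is unchanged. So the decoding error probabilities, \eqref{eq:bar} and \eqref{eq:bar2} are unchanged. Thus $(R_1,R_2,\Delta)$ lies in $\mathcal C_{\rm app}$ for the auxiliary channel, where
\[
\Delta=\begin{pmatrix}D-\Sigma_0&D-\Sigma_0\\D-\Sigma_0&D-\Sigma_0\end{pmatrix}.
\]

Theorem~\ref{thm:app} now gives a Gaussian scheme with $r_k\ge R_k$, and linear estimates of $\Theta T$ whose joint error matrix is at most $\Delta$. Since $(I\ \ {-I})\,\Delta\,(I\ \ {-I})^\top=0$, the two estimates are equal almost surely. One is linear in $(U,T_1,Y_2)$ and the other in $(U,T_2,Y_1)$. By \eqref{eq:pd}, both depend only on $U$ and $G$. Hence $\eE\Cov(\Theta T|U,G)\preceq D-\Sigma_0$, which is $D_*\preceq D$. \hfill$\square$

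\subsection{Converse for Corollary~\ref{cor:ad}}
Let $H_1=H_2=0$, take an adaptive code, and put $W=(M_1,M_2,G^n,Y_1^n,Y_2^n)$. Each $X_{k,i}$ is a function of $(M_k,T_k^n,G^n,Y_\kb^{i-1})$. By the chain rule, the conditional density of $W$ still has product form. Given $(M_\kb,T_\kb^n,G^n)$ and the past outputs, $Y_{\kb,i}$ is a known vector plus fresh noise. With $Q_k=\av{X_kX_k^\top}$, Fano's inequality and the chain rule therefore give
\[
R_k+I_k-o(1)\le\tfrac1nI(M_k,T_k^n;Y_1^n,Y_2^n|M_\kb,T_\kb^n,G^n)\le\tfrac12\eE\log\det(I+G_kQ_kG_k^\top).
\]
Lemma~\ref{lem:main}, with $\xi_k=(T_k,\hat S_k)$, gives $E_L\Lambda(J)^{-1}E_L^\top\preceq\av{\xi\xi^\top}$. In particular $\Lambda(J)^{-1}\preceq\Cov(T)$, so $J_k\succeq\Lambda_k$. Choose
\[
F_k=0,\qquad B_k=\big(Q_k^{1/2}\ \ \ 0\big),\qquad A_k=\begin{pmatrix}0\\(J_k-\Lambda_k)^{1/2}\end{pmatrix},\qquad\hat S_k=\Theta\hat T+L_k\tilde T_k .
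\]
Then $\ell_k=0$ and $R_k\le r_k+o(1)$. Steps 4 and 5 of Section~\ref{sec:app}, with $\Phi_k=0$, give the converse for $\mathcal C_{\rm app}$.

For $\mathcal C_{\rm CR}$, the clipping that led to \eqref{eq:close} also applies to adaptive codes. It shows that $(R_1,R_2,\Delta)\in\mathcal C_{\rm app}$, where all four blocks of $\Delta$ equal $D$. As in Section~\ref{sec:cr}, the resulting linear estimates depend only on $U$ and $G$, so $D_*\preceq D$. \hfill$\square$

\medskip
\noindent\textbf{Numerical Example:} Let $S=T_1+T_2$, where the scalars $T_k$ have variance $4/3$ and correlation coefficient $-1/2$. Let $G_k=H_k=1$ and $\mathrm P_k=3$. Then $\Lambda_k=1$ and $C=-1/2$, and the choice $v_1=v_2=1/4$ gives $D=4/9$. Suppose first that each link is turned into a bit pipe by dirty-paper coding. Wyner--Ziv descriptions of this quality then use the whole capacity of one bit, and no rate is left for the messages. By Corollary~\ref{cor:sc}, the largest symmetric rate at this distortion is
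\[
\max_{0\le f\le3/2}\ \frac12\log_2\frac{5+2f-f^2/3}{4+\big[(1+f-\sqrt{9-4f^2})^+\big]^2}\approx0.382\ \text{bits per channel use}.
\]

The restriction to non-adaptive encoders matters when the state enters a link. Let $T_1=S$ have unit variance, let terminal 2 be uninformed, and let $G_1=G_2=H_1=\mathrm P_1=1$ and $H_2=0$. In Corollary~\ref{cor:sc}, $R_1\ge0$ requires $v_1^{-1}+\ell_1^2\le3+2f_1\le5$, and $f_1=1$ forces $\ell_1=2$. So the least distortion is a constant above $1/5$ that does not depend on $\mathrm P_2$. With adaptation, terminal 1 can send $X_1=S$, and terminal 2 can return a quantized version of $\eE[S|Y_1]$. The common distortion then tends to $1/5$ as $\mathrm P_2\to\infty$.

\section{Conclusion}
We determined the rate--distortion region for common reconstruction over two-way state-dependent Gaussian vector channels, with non-adaptive encoders and finite-state fading known in advance. We also determined the region for approximate agreement when the effective link noises are independent. Three cases are not settled here: adaptive encoders when the state enters the links, approximate agreement with correlated effective noises, and fading that is learned only causally.

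\end{document}
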